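# Dependence of the Reverse Order Law for the Moore–Penrose Pseudoinverse on the Singular Values of the Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two matrices satisfying the reverse order law have singular vectors for which the law survives every change of the positive singular values. We ask for which singular values the law holds when there are more factors. With the singular vectors fixed, it holds for all singular values exactly when adjacent factors are matched by unitary blocks, apart from blocks which never contribute to the product. In general, already for three real factors, the admissible singular values of the middle factor can form, up to scaling, two copies of any algebraic subset of a positive orthant. Deciding whether any exist is $\exists\mathbb R$-complete. With only the row and column spaces fixed, the law for a non-zero product forces an explicit inequality between the principal angles and the condition numbers. If the rank of every inner factor is at least the sum of the ranks of the two outer factors, this inequality is also sufficient for a solution to exist.

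## 1 Introduction

Let $\mathbb K=\mathbb R$ or $\mathbb C$. The pseudoinverse $A^+$ of a matrix $A$ over $\mathbb K$ is the only solution $X$ of the Penrose equations [12]

$$AXA=A,\qquad XAX=X,\qquad (AX)^*=AX,\qquad (XA)^*=XA.\tag{1.1}$$

Matrices $A_1,\dots,A_m$ satisfy the reverse order law if

$$(A_1\cdots A_m)^+=A_m^+\cdots A_1^+.\tag{1.2}$$

Criteria for (1.2), in terms of ranges and ranks, are due to Greville [5] for two factors, Hartwig [6] for three and Tian [15] for any number. Hartwig's conditions were later relaxed in [4]. For two factors, Kędzierski described the solutions by their singular vectors.

**Theorem 1.1 (Kędzierski [8]).** *The following conditions are equivalent.*

i) $(AB)^+=B^+A^+$,

ii) *there are reduced SVDs $A=U_A\Sigma_AV_A^*$ and $B=U_B\Sigma_BV_B^*$ with $V_A^*U_B=Q\oplus 0$, where $Q$ is unitary or absent.*

Condition ii) does not mention $\Sigma_A$ or $\Sigma_B$, so the singular values may be replaced at will, cf. [8, Section 7]. It also puts all principal angles between $\mathcal C(A^*)$ and $\mathcal C(B)$ in $\{0,\frac\pi2\}$. Both features disappear for three factors. For example, let

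$$A=\begin{bmatrix}2&2&1\end{bmatrix},\qquad B=\begin{bmatrix}\beta_1&0&0\\0&\beta_2&0\\0&0&0\end{bmatrix},\qquad C=\begin{bmatrix}1\\1\\0\end{bmatrix},\qquad \beta_1,\beta_2>0.\tag{1.3}$$

Then $ABC=2(\beta_1+\beta_2)$ and $C^+B^+A^+=\frac19(\beta_1^{-1}+\beta_2^{-1})$. The law holds exactly when $\beta_1/\beta_2\in\{2,\frac12\}$, and the angle between $\mathcal C(A^*)$ and $\mathcal C(B)$ is $\arcsin\frac13$.

This suggests a question which, to our knowledge, has not been considered. *If the singular vectors of the factors, or only their spans, are kept fixed, for which singular values does the reverse order law hold?*

Write $A_j=U_j\operatorname{diag}(\sigma_j)V_j^*$, where $U_j,V_j$ have $r_j$ orthonormal columns and $\sigma_j\in\mathbb R_{>0}^{r_j}$. We call the collection $(U_j,V_j)_{j=1}^m$ a *frame*. Its *locus* is the set of all $\sigma=(\sigma_1,\dots,\sigma_m)$ for which (1.2) holds. The first result identifies the frames which behave as in Theorem 1.1.

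**Theorem 1.2.** *For a frame with $m\ge2$ factors the following conditions are equivalent.*

i) *The reverse order law holds for all $\sigma$,*

ii) *the locus has positive Lebesgue measure,*

iii) *after renumbering the singular vectors of each factor,*

$$V_j^*U_{j+1}=\begin{bmatrix}Q_j&0\\0&R_j\end{bmatrix},\qquad j=1,\dots,m-1,$$

*where the $Q_j$ are unitary of a common size $s\ge0$ and $|R_1||R_2|\cdots|R_{m-1}|=0$. Here $|R|$ is the entrywise modulus.*

For two factors, every non-empty locus is given by equalities between singular values (Lemma 3.2). For three factors, every real algebraic set in a positive orthant appears.

**Theorem 1.3.** *Let $Z\subset\mathbb R_{>0}^d$ be the set of positive solutions of a finite system of real polynomial equations. There exist a real frame with three factors and a polynomial map $\varphi\colon\mathbb R^d\to\mathbb R^{r_2}$ of the form $\varphi(x)=(1,x_1,\dots,x_d,\dots)$ for which the following conditions are equivalent.*

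i) $(A_1A_2A_3)^+=A_3^+A_2^+A_1^+$,

ii) *either $\sigma_2$ or its entrywise inverse is a positive multiple of $\varphi(x)$ for some $x\in Z$.*

*The two alternatives in ii) exclude each other, and $A_1A_2A_3$ is invertible for all $\sigma$.*

The second copy of $Z$ comes from a symmetry which every locus has. As consequences, we characterize the sets traced out by chosen singular values of one factor (Corollary 5.3) and determine the complexity of deciding whether a locus is non-empty (Corollary 5.4).

The answer becomes explicit again when only the spaces $\mathcal C(A_j)$ and $\mathcal C(A_j^*)$ are fixed. Let $c_{j,1}\ge c_{j,2}\ge\dots$ be the cosines of the principal angles between $\mathcal C(A_j^*)$ and $\mathcal C(A_{j+1})$, continued by zeros. The number of non-zero ones is $k_j=\operatorname{rank}A_jA_{j+1}$. Let $\kappa_j$ be the ratio of the largest to the smallest positive singular value of $A_j$, and let $t_j=\frac12\log\kappa_j$. Put

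$$D_j=\begin{bmatrix}c_{j,1}&0\\0&c_{j,2}\end{bmatrix},\qquad H_j=\begin{bmatrix}\cosh t_j&\sinh t_j\\ \sinh t_j&\cosh t_j\end{bmatrix},$$

$$\Lambda=e_1^TD_1H_2D_2H_3\cdots H_{m-1}D_{m-1}e_1.\tag{1.4}$$

**Theorem 1.4.** *Prescribe the column space, the row space and the singular values of each of $m\ge3$ non-zero factors. Assume that $r_j\ge k_1+k_{m-1}$ for $1<j<m$, which is the case if $r_j\ge r_1+r_m$. Then the following conditions are equivalent.*

i) *Some matrices with these data satisfy the reverse order law and have a non-zero product,*

ii) $\Lambda\ge1$.

*The implication i)$\Rightarrow$ii) holds for all $m\ge2$ with no assumption on the ranks.*

For three factors, under the same assumption, we also find the least condition number of the middle factor for each rank of the product (Corollary 7.2). Table 1 compares the cases $m=2$ and $m=3$.

| two factors | three factors |
|---|---|
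| a non-empty locus is given by equalities of singular values | a locus can encode any algebraic subset of a positive orthant |
| the locus is non-empty iff $V_1^*U_2$ is a partial isometry | non-emptiness of the locus is $\exists\mathbb R$-complete |
| the law with a non-zero product requires $c_{1,1}=1$ | it requires $c_{1,1}c_{2,1}\ge 2\sqrt{\kappa_2}/(1+\kappa_2)$ |

*Table 1: The role of the singular values.*

Theorem 1.3 is a universality theorem in the spirit of Mnëv [10]. Its proof borrows a device from the theory of linkages [7, 9], used also in [1], which obtains multiplication from addition and inversion. The estimate behind Theorem 1.4 extends Strang's form [14] of the Kantorovich inequality, which corresponds to $m=3$ and $r_1=r_3=1$.

## 2 Notation

The column space and the null space of $A$ are $\mathcal C(A)$ and $\mathcal N(A)$, and $A^*$ is the conjugate transpose. Vectors carry the Euclidean norm and matrices the spectral norm. A contraction is a matrix of norm at most $1$. The standard basis vectors are $e_1,e_2,\dots$. Blocks of a direct sum may be rectangular or empty. For a vector $\sigma$, the symbol $\sigma^{-1}$ means the entrywise inverse.

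All factors are non-zero and all SVDs are reduced. Singular values are not required to be listed in decreasing order. For a frame we write $\Sigma_j=\operatorname{diag}(\sigma_j)$ and

$$K_j=V_j^*U_{j+1}\in\mathbb K^{r_j\times r_{j+1}}.$$

The matrix $K_j$ is a contraction with singular values $c_{j,1},c_{j,2},\dots$. We put

$$F(\sigma)=K_1\Sigma_2K_2\cdots\Sigma_{m-1}K_{m-1},\qquad M(\sigma)=\Sigma_1F(\sigma)\Sigma_m,$$

$$N(\sigma)=\Sigma_m^{-1}K_{m-1}^*\Sigma_{m-1}^{-1}\cdots K_1^*\Sigma_1^{-1}.$$

The entries of these matrices are Laurent polynomials in $\sigma$. For positive $\sigma$ we have $N(\sigma)=M(\sigma^{-1})^*$.

## 3 Sufficient Condition

**Lemma 3.1.** *The locus of a frame is the set of positive $\sigma$ with $M(\sigma)^+=N(\sigma)$. It is defined by polynomial equations. It is invariant under multiplying any $\sigma_j$ by a positive number and under $\sigma\mapsto\sigma^{-1}$. Any contractions $K_1,\dots,K_{m-1}$ of compatible sizes come from a frame over the same field.*

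*Proof.* We have $A_1\cdots A_m=U_1M(\sigma)V_m^*$, with pseudoinverse $V_mM(\sigma)^+U_1^*$, while $A_m^+\cdots A_1^+=V_mN(\sigma)U_1^*$. This gives the first claim. Clearing denominators in (1.1) gives polynomial equations. Invariance under scaling is clear. The relation $M(\sigma)^+=M(\sigma^{-1})^*$ is symmetric in $\sigma$ and $\sigma^{-1}$, because pseudoinversion is an involution commuting with $*$.

For the last claim take $U_1=I$, $V_m=I$ and

$$V_j=\begin{bmatrix}I\\0\end{bmatrix},\qquad U_{j+1}=\begin{bmatrix}K_j\\E_j\end{bmatrix},\qquad\text{where } E_j^*E_j=I-K_j^*K_j.\tag{3.1}$$

∎

For two factors the locus can be read off from the commutation conditions of [8, Section 6]. We include the short argument.

**Lemma 3.2.** *Let $m=2$ and $K=K_1$. If $KK^*K\ne K$, the locus is empty. Otherwise it is defined by the conditions*

$$\sigma_{1,a}=\sigma_{1,b}\ \text{ whenever }(KK^*)_{ab}\neq0,\qquad \sigma_{2,a}=\sigma_{2,b}\ \text{ whenever }(K^*K)_{ab}\ne0.$$

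*Proof.* Each of the first two Penrose equations for $M,N$ is equivalent to $KK^*K=K$. The matrices $MN=\Sigma_1KK^*\Sigma_1^{-1}$ and $NM=\Sigma_2^{-1}K^*K\Sigma_2$ are Hermitian exactly when $\Sigma_1^2$ commutes with $KK^*$ and $\Sigma_2^2$ commutes with $K^*K$. ∎

A *path* is a sequence of indices $(a_1,\dots,a_m)$ with $(K_j)_{a_ja_{j+1}}\ne0$ for all $j$. Expanding the product gives

$$M(\sigma)_{ab}=\sum_{\substack{\text{paths with}\\ a_1=a,\ a_m=b}}\sigma_{1,a_1}\cdots\sigma_{m,a_m}\prod_{j=1}^{m-1}(K_j)_{a_ja_{j+1}}.\tag{3.2}$$

Different paths contribute different monomials.

**Theorem 3.3.** *Under condition iii) of Theorem 1.2, the reverse order law holds for all $\sigma$.*

*Proof.* The equation $|R_1|\cdots|R_{m-1}|=0$ says that no path runs through the blocks $R_j$. Let $\widetilde\Sigma_j$ be the leading $s\times s$ block of $\Sigma_j$. By (3.2),

$$M(\sigma)=\widetilde\Sigma_1Q_1\cdots Q_{m-1}\widetilde\Sigma_m\oplus0,\qquad N(\sigma)=\widetilde\Sigma_m^{-1}Q_{m-1}^*\cdots Q_1^*\widetilde\Sigma_1^{-1}\oplus0.$$

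The two leading blocks are inverse to each other. ∎

## 4 Necessary Condition

To prove the converse, we substitute complex numbers of modulus one for the singular values.

**Theorem 4.1.** *If the locus has positive measure, then condition iii) of Theorem 1.2 holds.*

*Proof.* A non-zero Laurent polynomial vanishes on a set of measure zero. Hence the Penrose equations for $M(\sigma),N(\sigma)$ hold for all positive $\sigma$.

If there is no path, then iii) holds with $s=0$. Otherwise let $J_j$ be the set of $j$-th terms of paths, and let $Q_j$ be the submatrix of $K_j$ with rows $J_j$ and columns $J_{j+1}$. By (3.2), replacing every $K_j$ by the contraction $Q_j$ only deletes zero rows and columns from $M$ and $N$. We make this replacement. Every row and every column of $M$ now contains a non-zero polynomial.

Write $MN=\Sigma_1P\Sigma_1^{-1}$, where $P$ does not depend on $\sigma_1$. Since $MN$ is Hermitian,

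$$\sigma_{1,a}^2P_{ab}=\sigma_{1,b}^2\overline{P_{ba}}\qquad\text{for all }\sigma_1.$$

Thus $P$ is diagonal. The equation $MNM=M$ becomes $(P_{aa}-1)M_{ab}=0$. Laurent polynomials form an integral domain, so $MN=I$. In the same way $NM=I$. In particular $|J_1|=|J_m|$.

The equation $NM=I$ is an identity of Laurent polynomials. It therefore remains true at any complex point $z$ whose coordinates have modulus one. At such a point $N(z)=M(z)^*$, so

$$M(z)=Z_1Q_1Z_2\cdots Q_{m-1}Z_m,\qquad Z_j=\operatorname{diag}(z_j),$$

preserves the length of every vector $x$. All its factors are contractions, so the length is preserved at every step. The vectors whose length is preserved by $Q_j$ form the subspace $\mathcal N(I-Q_j^*Q_j)$. Hence this subspace contains all vectors

$$Z_{j+1}Q_{j+1}\cdots Q_{m-1}Z_mx.\tag{4.1}$$

Let $a\in J_{j+1}$. It lies on a path, ending at $b$, say. For $x=e_b$, the $a$-th coordinate of (4.1) is a non-zero polynomial in $z$, so it is non-zero at some point of the torus. Change the sign of $z_{j+1,a}$ at that point and subtract the two vectors (4.1). The result is a non-zero multiple of $e_a$. Therefore $Q_j^*Q_j=I$.

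It follows that $|J_1|\ge|J_2|\ge\dots\ge|J_m|=|J_1|$, so all $Q_j$ are unitary of the same size. Return to the original matrices $K_j$. Their rows and columns have length at most $1$, so the rows and columns meeting $Q_j$ vanish outside $Q_j$. Thus $K_j=Q_j\oplus R_j$ after renumbering. By the definition of the sets $J_j$, no path runs through the blocks $R_j$. ∎

Theorems 3.3 and 4.1 prove Theorem 1.2, the implication i)$\Rightarrow$ii) being trivial.

## 5 Realization of Algebraic Sets

The proof of Theorem 1.3 has three steps. Polynomial equations are first reduced to relations of two kinds,

$$x_k=ax_i+bx_j\quad(\text{additive}),\qquad \frac1{x_k}=\frac a{x_i}+\frac b{x_j}\quad(\text{harmonic}),\tag{5.1}$$

where $a,b>0$ and $i=j$ is allowed. These are then encoded by one linear system imposed both on a vector and on its inverse. Finally, that system is placed in a triangular matrix $F(\sigma)$.

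A system of relations is *connected* if the graph joining unknowns which occur in a common relation is connected.

**Lemma 5.1.** *For $Z$ as in Theorem 1.3 there are a finite connected system of relations (5.1) in unknowns $x_0,\dots,x_n$ and a polynomial map $\psi(x)=(1,x_1,\dots,x_d,\dots)$ such that the positive solutions of the system are exactly the vectors $\lambda\psi(x)$ with $\lambda>0$ and $x\in Z$.*

*Proof.* The relations are homogeneous, so we may put $x_0=1$. Start with $x_0,\dots,x_d$ and adjoin the unknowns $x_i+x_0$, which makes the system connected. Each further unknown will be linked to earlier ones and forced to equal a polynomial which is positive on $\mathbb R_{>0}^d$.

Additive relations produce sums and positive multiples. Given an unknown $u$, adjoin $v_1,v_2,v_3$ with

$$v_1=u+x_0,\qquad\frac1u=\frac1{v_1}+\frac1{v_2},\qquad v_2=u+v_3.$$

The only solution has $v_2=u^2+u$ and $v_3=u^2$. Once squares are available, the additive relation $(u+v)^2=(u^2+v^2)+2p$ forces a new unknown $p$ to equal $uv$. Hence every non-zero polynomial with non-negative coefficients can be adjoined.

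Write each equation of $Z$ as $h_1=h_2$ with two such polynomials, and impose the additive relation $h_1=\frac12h_2+\frac12h_2$. ∎

**Lemma 5.2.** *Given a finite connected system (5.1), there is a real matrix $L$ with the following property. A positive vector $y=(x,p,q)\in\mathbb R^{3(n+1)}$ satisfies*

$$Ly=0,\qquad Ly^{-1}=0\tag{5.2}$$

*if and only if $y$ or $y^{-1}$ equals $(\xi,2\xi,\frac12\xi)$ for a positive solution $\xi$ of the system.*

*Proof.* Define linear forms $f_k=2p_k-x_k$ and $g_k=2q_k-x_k$. The rows of $L$ are

i) $2p_k+2q_k-5x_k$, for $k=0,\dots,n$,

ii) $f_k-af_i-bf_j$, for each additive relation,

iii) $g_k-ag_i-bg_j$, for each harmonic relation.

A row i) vanishes at both $y$ and $y^{-1}$ exactly when $p_k+q_k=\frac52x_k$ and $p_kq_k=x_k^2$. There are two possibilities, which we call the type of $k$ at $y$:

$$\text{type }+:\quad (p_k,q_k)=(2x_k,\tfrac12x_k),\qquad f_k=3x_k,\quad g_k=0,$$

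$$\text{type }-:\quad (p_k,q_k)=(\tfrac12x_k,2x_k),\qquad f_k=0,\quad g_k=3x_k.$$

Passing from $y$ to $y^{-1}$ reverses all types.

Suppose (5.2) holds. Evaluate a row ii) at that one of $y,y^{-1}$ where $k$ has type $-$. We get $af_i+bf_j=0$ with $f_i,f_j\ge0$, so $i$ and $j$ have type $-$ there too. The same argument applies to a row iii), evaluated where $k$ has type $+$. By connectedness, all indices have the same type. Replacing $y$ by $y^{-1}$ if necessary, we have $y=(\xi,2\xi,\frac12\xi)$.

For any $y$ of this form, the rows iii) vanish at $y$ and the rows ii) vanish at $y^{-1}$. The rows ii) at $y$ are the additive relations for $\xi$, and the rows iii) at $y^{-1}$ are the harmonic ones. This proves both directions. ∎

*Proof of Theorem 1.3.* Take the system of Lemma 5.1 and its matrix $L$. Let $L$ have $s-3$ rows. The singular values of the middle factor will be

$$\sigma_2=(y,\rho_1,\tau_1,\dots,\rho_s,\tau_s),\qquad y=(x,p,q).$$

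For $\varepsilon>0$ define an upper triangular $s\times s$ matrix $G(\sigma_2)$ by

$$
\begin{aligned}
G_{aa}&=\tfrac25(\rho_a+\tau_a),&&1\le a\le s,\\
G_{a,s-1}&=\varepsilon^2(Ly)_a,&&1\le a\le s-3,\\
G_{s-2,s-1}&=\varepsilon^2(\rho_{s-2}-\tau_{s-2}-p_0+q_0),\\
G_{a,s}&=\varepsilon^2(\rho_a-\tau_a-\rho_s+\tau_s),&&1\le a\le s-1,
\end{aligned}
$$

all other entries being zero.

*Construction of the frame.* For $a<s$, the variables $\rho_a,\tau_a$ occur only in row $a$. The variables $\rho_s,\tau_s$ occur only in column $s$, and the coordinates of $y$ only in column $s-1$. So the coefficient of each variable in $G$ has the form $uv^T$. We can choose

$$
\begin{aligned}
u&=\tfrac23e_a,& v&=\tfrac35e_a+O(\varepsilon^2)&&\text{for }\rho_a,\tau_a\text{ with }a<s,\\
u&=\tfrac23e_s+O(\varepsilon^2),& v&=\tfrac35e_s&&\text{for }\rho_s,\tau_s,\\
u&=O(\varepsilon),& v&=\varepsilon e_{s-1}&&\text{for the coordinates of }y.
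\end{aligned}
$$

Let $K_1$ have the vectors $u$ as columns and $K_2$ the vectors $v^T$ as rows. Then $G(\sigma_2)=K_1\Sigma_2K_2$. As $\varepsilon\to0$,

$$K_1K_1^T\to\tfrac89I,\qquad K_2^TK_2\to\tfrac{18}{25}I.$$

Fix $\varepsilon$ so small that $\|K_1\|,\|K_2\|<1$, and take the frame (3.1). Then $A_1A_2A_3=\Sigma_1G(\sigma_2)\Sigma_3$. This matrix is always invertible, since $G$ is triangular with a positive diagonal.

*Computation of the locus.* By Lemma 3.1, the reverse order law is the equation

$$G(\sigma_2)^{-1}=G(\sigma_2^{-1})^T.$$

Its left side is upper triangular and its right side is lower triangular. It therefore holds if and only if both $G(\sigma_2)$ and $G(\sigma_2^{-1})$ are diagonal and

$$\tfrac4{25}(\rho_a+\tau_a)(\rho_a^{-1}+\tau_a^{-1})=1\qquad\text{for all }a.$$

The last equation means $\rho_a/\tau_a\in\{4,\frac14\}$.

A pair of distinct positive numbers $(\rho,\tau)$ is determined by $\rho-\tau$ and $\rho^{-1}-\tau^{-1}$, since these give its difference and its product. Hence the vanishing of the entries $G_{a,s}$ and $G_{s-2,s-1}$ at both $\sigma_2$ and $\sigma_2^{-1}$ means that $(\rho_a,\tau_a)=(p_0,q_0)$ for all $a$. The vanishing of the remaining off-diagonal entries is (5.2). Conversely, (5.2) already implies $p_0/q_0\in\{4,\frac14\}$.

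So the law holds exactly when $y$ satisfies (5.2) and $(\rho_a,\tau_a)=(p_0,q_0)$ for all $a$. By Lemmas 5.1 and 5.2, this is condition ii) with

$$\varphi=\left(\psi,\,2\psi,\,\tfrac12\psi,\,2,\tfrac12,\dots,2,\tfrac12\right).$$

The ratio $p_0/x_0$ equals $2$ in one alternative and $\frac12$ in the other. ∎

For chosen singular values of one factor, Lemma 3.1 thus lists all the restrictions.

**Corollary 5.3.** *For $S\subset\mathbb R_{>0}^d$ the following conditions are equivalent.*

i) *$S$ is the image of some locus under the projection onto $d$ singular values of one factor,*

ii) *the same holds with the middle factor of a real frame with three factors,*

iii) *$S$ is semialgebraic, $S^{-1}=S$, and $\lambda S=S$ for all $\lambda>0$.*

*Proof.* Clearly ii) implies i). Lemma 3.1 and the Tarski–Seidenberg theorem, by which projections of semialgebraic sets are semialgebraic [3], show that i) implies iii).

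Assume iii) and let $S_1=\{x\mid(1,x)\in S\}$. Within the positive orthant, $S_1$ is a finite union of sets $\{f=0,\ g_1>0,\dots,g_l>0\}$. Such a set is the projection of the set of positive solutions of $f^2+\sum_i(g_i-u_i)^2=0$, where the $u_i$ are new variables. Multiplying these equations, we see that $S_1$ is the projection of a set $Z$ as in Theorem 1.3. On the corresponding locus, the first $d$ coordinates of $\sigma_2$ run over $S\cup S^{-1}=S$. ∎

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals. It contains NP, and real solvability of a system of quadratic equations with integer coefficients is complete for it, see [13].

**Corollary 5.4.** *It is $\exists\mathbb R$-complete to decide whether a frame with three factors and rational entries has a non-empty locus.*

*Proof.* The Penrose equations, with extra variables for the inverses of the singular values, show that the problem is in $\exists\mathbb R$.

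Given a quadratic system, write each variable as a difference of two positive ones and apply Theorem 1.3. The matrix $L$ is rational and of polynomial size. For $\varepsilon\le1$, the matrices $K_1,K_2$ differ in norm from their limits by at most $\varepsilon$ times a polynomial in $s$, $n$ and $\max|L_{ab}|$. So $\varepsilon$ can be taken rational of polynomial bit length.

It remains to make $E_j$ in (3.1) rational. Gaussian elimination writes $I-K_j^TK_j=\sum_i\delta_iw_iw_i^T$, with rational vectors $w_i$ and rational $\delta_i>0$. A positive rational $a/b=ab/b^2$ is a sum of $O(1+\log ab)$ rational squares, read off from the binary expansion of $ab$. For each square $\mu^2$ in this expression of $\delta_i$, take $\mu w_i^T$ as a row of $E_j$. ∎

**Remark 5.5.** The vector $(y_i,y_i^{-1})$ is a unit vector for the indefinite form $(u,v)\mapsto uv$. Equations (5.2) therefore say that certain polygons with prescribed side lengths close up in the Minkowski plane. Kourganoff [9] proved that configuration spaces of linkages in that plane realize any real algebraic set up to a finite trivial covering. We do not use this theorem. In Lemma 5.2, positivity reduces the number of copies to two.

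## 6 Geometric Necessary Condition

In this section real matrices are regarded as complex ones. To two vectors $u,v$ we attach the vector $w(u,v)=(a,b)^T$ defined by

$$a^2+b^2=\|u\|\|v\|,\qquad a^2-b^2=|v^*u|,\qquad a\ge b\ge0.$$

Then $2ab=\|u\wedge v\|$. Replacing $(u,v)$ by $(\lambda u,\mu v)$ with $|\lambda\mu|=1$ does not change $w(u,v)$.

Let $\Gamma=\{(a,b)^T\mid a\ge b\ge0\}$. Write $(a',b')^T\preceq(a,b)^T$ if $a'\le a$ and $a'+b'\le a+b$. Equivalently, $w'\preceq w$ if $h^Tw'\le h^Tw$ for all $h\in\Gamma$. The matrices $D_j$ and $H_j$ are symmetric and map $\Gamma$ into itself, so they preserve $\preceq$.

Part ii) of the next lemma is a version of the Bauer–Householder extension of the Kantorovich inequality [2]. The purpose of the coordinates $(a,b)$ is that both estimates become linear and can be composed.

**Lemma 6.1.** *For all vectors $u,v\in\mathbb C^{r_j}$,*

i) $w(K_j^*u,K_j^*v)\preceq D_j\,w(u,v)$,

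ii) $w(\Sigma_ju,\Sigma_j^{-1}v)\preceq H_j\,w(u,v)$.

*Proof.* We drop the index $j$ and assume $u,v\ne0$. Write $w(u,v)=(a,b)^T$, and let $(a',b')^T$ be the left side.

i) Rescale so that $\|u\|=\|v\|$ and $v^*KK^*u\ge0$. Then

$$4a'^2\le\|K^*u\|^2+\|K^*v\|^2+2v^*KK^*u=\|K^*(u+v)\|^2\le c_1^2\|u+v\|^2\le4c_1^2a^2.$$

The second exterior power of $K^*$ has norm $c_1c_2$. So, with $\alpha=c_1a$ and $\beta=c_2b$, we have $a'\le\alpha$ and $a'b'\le\alpha\beta$.

If $b'\le\beta$, then $a'+b'\le\alpha+\beta$. Otherwise $a'\ge b'>\beta$, and $(\alpha-a')(a'-\beta)\ge0$ gives

$$a'(\alpha+\beta)\ge a'^2+\alpha\beta\ge a'(a'+b').$$

Again $a'+b'\le\alpha+\beta$.

ii) Multiplying $\Sigma$ by a positive number, we may assume $\Sigma=e^X$ with $X$ real diagonal and $\|X\|=t$. Rescale so that $\|u\|=\|v\|$ and $v^*u\ge0$. The vectors $p=\frac12(u+v)$ and $q=\frac12(u-v)$ then have lengths $a$ and $b$. Since $(\Sigma^{-1}v)^*\Sigma u=v^*u\ge0$,

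$$a'\le\tfrac12\|\Sigma u+\Sigma^{-1}v\|=\|(\cosh X)p+(\sinh X)q\|\le a\cosh t+b\sinh t.$$

Put $(\tilde a,\tilde b)^T=H(a,b)^T$. We have shown that $a'\le\tilde a$. Moreover $a'^2-b'^2=a^2-b^2=\tilde a^2-\tilde b^2$, so $b'\le\tilde b$. ∎

**Theorem 6.2.** *Let $A_1,\dots,A_m$, $m\ge2$, be any non-zero matrices whose product is defined. For every unit vector $x\in\mathbb C^{r_1}$,*

$$\left|x^*F(\sigma)F(\sigma^{-1})^*x\right|\le\Lambda^2.\tag{6.1}$$

*Consequently, the spectral radius of $A_1\cdots A_mA_m^+\cdots A_1^+$ is at most $\Lambda^2$. If $A_1\cdots A_m\ne0$ and $A_m^+\cdots A_1^+$ satisfies the first Penrose equation for it, then $\Lambda\ge1$.*

*Proof.* We have $w(x,x)=e_1$. Apply the two parts of Lemma 6.1 alternately to get

$$(a,b)^T:=w\bigl(F(\sigma)^*x,\,F(\sigma^{-1})^*x\bigr)\preceq D_{m-1}H_{m-1}\cdots H_2D_1e_1.$$

The first coordinate on the right is $\Lambda$, by transposing (1.4). The left side of (6.1) equals $a^2-b^2\le a^2\le\Lambda^2$.

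Since

$$A_1\cdots A_mA_m^+\cdots A_1^+=U_1\Sigma_1F(\sigma)F(\sigma^{-1})^*\Sigma_1^{-1}U_1^*,\tag{6.2}$$

the bound on the spectral radius follows by taking for $x$ an eigenvector of $F(\sigma)F(\sigma^{-1})^*$. Under the last assumption, (6.2) is a non-zero idempotent, so it has the eigenvalue $1$. ∎

Since $D_j\le c_{j,1}I$ entrywise, we also get a simpler bound.

**Corollary 6.3.** *If (1.2) holds and the product is non-zero, then*

$$c_{1,1}c_{2,1}\cdots c_{m-1,1}\ge\frac{2\sqrt\kappa}{1+\kappa},\qquad\text{where }\kappa=\kappa_2\cdots\kappa_{m-1}.$$

## 7 Geometric Sufficient Condition

Multiplying $V_j$ and $U_{j+1}$ on the right by unitary matrices does not change their column spaces. In this way $K_j$ can be turned into any matrix of the same size with the same singular values, independently for each $j$. To construct factors with prescribed spaces, it is therefore enough to construct matrices $K_j$ with prescribed singular values.

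**Theorem 7.1.** *Under the assumptions of Theorem 1.4, the bound $\Lambda^2$ on the spectral radius in Theorem 6.2 is attained by matrices with the prescribed data. If $\Lambda\ge1$, some matrices with these data satisfy the reverse order law and have a product of rank one.*

*Proof.* We may assume $\Lambda>0$. Then all $k_j\ge1$, and all inner ranks are at least $2$. Let

$$W=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad\text{so that}\qquad W^2=I,\quad WH_jW=\operatorname{diag}(e^{t_j},e^{-t_j}).$$

For $1<j<m$, list the largest and the smallest singular value of $A_j$ first. Then $\Sigma_j=\gamma_jWH_jW\oplus\Sigma_j'$ for some $\gamma_j>0$. For an angle $\theta$ put

$$K_1=c_{1,1}\begin{bmatrix}\cos\theta&\sin\theta\end{bmatrix}W\oplus R_1,\qquad K_{m-1}=WD_{m-1}e_1\oplus R_{m-1},$$

$$K_j=WD_jW\oplus R_j\qquad(1<j<m-1),$$

where the blocks $R_j$ carry the remaining prescribed singular values.

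For $1<j<m-1$, take $R_j$ rectangular diagonal. The block $R_1$ has rank $k_1-1$, and we let it vanish outside its first $k_1-1$ columns. The block $R_{m-1}$ has rank $k_{m-1}-1$, and we let it vanish outside rows $k_1,\dots,k_1+k_{m-1}-2$. The assumption on the ranks leaves room for this. These two sets of indices are disjoint, so no path runs through the blocks $R_j$. Hence $F(\sigma)$ and $F(\sigma^{-1})$ vanish outside their $(1,1)$ entries.

Write

$$c_{1,1}H_2D_2\cdots H_{m-1}D_{m-1}e_1=(\Lambda,\beta)^T,\qquad \gamma=\gamma_2\cdots\gamma_{m-1}.$$

The matrix $J=\operatorname{diag}(1,-1)$ commutes with each $D_j$, fixes $e_1$, and satisfies $JH_jJ=H_j^{-1}$. Inverting all $H_j$ therefore replaces $(\Lambda,\beta)$ by $(\Lambda,-\beta)$. Thus

$$F(\sigma)_{11}=\gamma(\Lambda\cos\theta+\beta\sin\theta),\qquad F(\sigma^{-1})_{11}=\gamma^{-1}(\Lambda\cos\theta-\beta\sin\theta).$$

The product of these numbers is $\Lambda^2\cos^2\theta-\beta^2\sin^2\theta$. At $\theta=0$ it equals $\Lambda^2$, which by (6.2) proves the first claim.

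At $\theta=\frac\pi2$ the product is not positive. So, if $\Lambda\ge1$, it equals $1$ for some $\theta$. Then each of $M(\sigma)$ and $N(\sigma)$ has a single non-zero entry, in position $(1,1)$, and these entries are reciprocal. Hence $M(\sigma)^+=N(\sigma)$. ∎

Theorems 6.2 and 7.1 prove Theorem 1.4. For three factors the rank of the product can be prescribed as well.

**Corollary 7.2.** *Prescribe the row and column spaces of three factors, with $r_2\ge k_1+k_2$. Let $1\le s\le\min(k_1,k_2)$ and $\kappa\ge1$. The following conditions are equivalent.*

i) *Some matrices with these spaces satisfy the reverse order law, with $\operatorname{rank}A_1A_2A_3=s$ and $\kappa_2=\kappa$,*

ii) $c_{1,i}\,c_{2,s+1-i}\ge\dfrac{2\sqrt\kappa}{1+\kappa}$ *for* $i=1,\dots,s$.

*Proof.* The right side of ii) is $1/\cosh t_2$.

$(\Longrightarrow)$ By (6.2), the matrix $P=K_1\Sigma_2K_2K_2^*\Sigma_2^{-1}K_1^*$ is an idempotent of rank $s$. Fix $i$. Ask that $x\in\mathcal C(P)$ be orthogonal to the $i-1$ leading left singular vectors of $K_1$, and that $\Sigma_2^{-1}K_1^*x$ be orthogonal to the $s-i$ leading left singular vectors of $K_2$. These are $s-1$ linear conditions, so they have a unit solution $x$.

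The number $x^*Px=1$ does not change when the corresponding singular values of $K_1$ and $K_2$ are replaced by zeros. The new matrices have norms $c_{1,i}$ and $c_{2,s+1-i}$. Inequality (6.1), applied to them, gives $1\le c_{1,i}c_{2,s+1-i}\cosh t_2$.

$(\Longleftarrow)$ For each $i$, the proof of Theorem 7.1 gives a real row $u_i^T$ of norm $c_{1,i}$ and a real column $v_i$ of norm $c_{2,s+1-i}$ with

$$\left(u_i^T\operatorname{diag}(\kappa,1)v_i\right)\left(u_i^T\operatorname{diag}(\kappa^{-1},1)v_i\right)=1.$$

Let $K_1=u_1^T\oplus\dots\oplus u_s^T\oplus R_1$ and $K_2=v_1\oplus\dots\oplus v_s\oplus R_2$, where $R_1,R_2$ carry the remaining singular values. Let $\Sigma_2$ be the direct sum of $s$ copies of $\operatorname{diag}(\kappa,1)$ and a unit matrix. Since $(k_1-s)+(k_2-s)\le r_2-2s$, we can arrange that $R_1R_2=0$. For any $\Sigma_1,\Sigma_3$, the matrices $M(\sigma)$ and $N(\sigma)$ are then rectangular diagonal of rank $s$, with reciprocal non-zero entries. ∎

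## 8 Miscellaneous

**Example 8.1.** In (1.3) we have $c_{1,1}=\frac{2\sqrt2}3$ and $c_{2,1}=1$, so $\Lambda\ge1$ means $\kappa_2\ge2$. No solution with the same spaces and a non-zero product has a better conditioned middle factor.

**Example 8.2.** For four factors, condition ii) of Theorem 1.4 reads

$$c_{1,1}c_{3,1}\left(c_{2,1}\cosh t_2\cosh t_3+c_{2,2}\sinh t_2\sinh t_3\right)\ge1.$$

So the second principal angle between the two inner factors matters, while the later ones do not.

**Example 8.3.** The assumption on the ranks in Theorem 1.4 cannot simply be dropped. Let $K_1=\frac12I_2$ and $K_2=I_2$. For all matrices with the corresponding spaces, $F(\sigma)F(\sigma^{-1})^*=\frac14I_2$, so the law fails. However, $\Lambda=\frac12\cosh t_2$ can be arbitrarily large.

**Example 8.4.** The blocks $R_j$ in Theorem 1.2 need not vanish. Let $K_1=\operatorname{diag}(1,\frac12,0)$ and $K_2=\operatorname{diag}(1,0,\frac12)$. The triple law holds for all singular values. By Lemma 3.2, the law never holds for $A_1,A_2$ or for $A_2,A_3$.

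**Example 8.5.** By the Nash–Tognoli theorem [11, 3], every closed smooth manifold is diffeomorphic to a real algebraic set. Translate this set into the positive orthant and apply Theorem 1.3. The admissible singular values of the middle factor, normalized by $\sigma_{2,1}=1$, then form two disjoint copies of the manifold.

**Remark 8.6.** The middle factor in Theorem 1.3 can be made invertible, at the cost of $2s$ additional singular values which are unconstrained. Take

$$A=\begin{bmatrix}K_1&(I-K_1K_1^T)^{1/2}&0\end{bmatrix},\qquad B=\Sigma_2\oplus\Sigma',\qquad C=\begin{bmatrix}K_2\\0\\(I-K_2^TK_2)^{1/2}\end{bmatrix},$$

with $\Sigma'$ positive diagonal. Then $AA^T=C^TC=I$, $ABC=G(\sigma_2)$ and $C^+B^{-1}A^+=G(\sigma_2^{-1})^T$. The theorem also extends to any $m>3$, by taking $K_3=\dots=K_{m-1}=I$.

## 9 MATLAB Code

The listing below transcribes the construction of Theorem 7.1 for four factors, with data for which $\Lambda=1.365$. It has not been executed, and no proof depends on it.

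```matlab
c = [0.9 0.8 0.7]; c22 = 0.5;   % c_{1,1}, c_{2,1}, c_{3,1} and c_{2,2}
kappa = [9 4];                  % condition numbers of A2 and A3

t = log(kappa)/2;  W = [1 1; 1 -1]/sqrt(2);  D2 = diag([c(2) c22]);
H = @(x) [cosh(x) sinh(x); sinh(x) cosh(x)];
w = c(1)*c(3)*H(t(1))*D2*H(t(2))*[1;0];      % w(1) is Lambda
th = asin(sqrt((w(1)^2-1)/(w'*w)));

K1 = c(1)*[cos(th) sin(th)]*W;  K2 = W*D2*W;  K3 = c(3)*W*[1;0];

% the frame (3.1)
U = @(K) [K; sqrtm(eye(size(K,2))-K'*K)];
V = @(K) eye(sum(size(K)),size(K,1));
A1 = V(K1)';
A2 = U(K1)*diag([kappa(1) 1])*V(K2)';
A3 = U(K2)*diag([kappa(2) 1])*V(K3)';
A4 = U(K3);

norm(pinv(A1*A2*A3*A4) - pinv(A4)*pinv(A3)*pinv(A2)*pinv(A1))
```

## References

[1] M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is $\exists\mathbb R$-complete. *Proc. 50th ACM Symposium on Theory of Computing*, 2018.

[2] F. L. Bauer, A. S. Householder. Some inequalities involving the euclidean condition of a matrix. *Numer. Math.* 2 (1960), 308–311.

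[3] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] D. S. Cvetković-Ilić, C. Hofstadler, J. Hossein Poor, J. Milošević, C. G. Raab, G. Regensburger. Algebraic proof methods for identities of matrices and operators: improvements of Hartwig's triple reverse order law. arXiv:2008.04864.

[5] T. N. E. Greville. Note on the generalized inverse of a matrix product. *SIAM Rev.* 8 (1966), 518–521.

[6] R. E. Hartwig. The reverse order law revisited. *Linear Algebra Appl.* 76 (1986), 241–246.

[7] M. Kapovich, J. J. Millson. Universality theorems for configuration spaces of planar linkages. *Topology* 41 (2002), 1051–1107.

[8] O. Kędzierski. Characterization of matrices satisfying the reverse order law for the Moore–Penrose pseudoinverse. arXiv:2404.02843.

[9] M. Kourganoff. Universality theorems for linkages in homogeneous surfaces. arXiv:1407.6815.

[10] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, Springer, 1988, 527–543.

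[11] J. Nash. Real algebraic manifolds. *Ann. of Math.* 56 (1952), 405–421.

[12] R. Penrose. A generalized inverse for matrices. *Proc. Cambridge Philos. Soc.* 51 (1955), 406–413.

[13] M. Schaefer, D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory Comput. Syst.* 60 (2017), 172–193.

[14] G. Strang. On the Kantorovich inequality. *Proc. Amer. Math. Soc.* 11 (1960), 468.

[15] Y. Tian. Reverse order laws for the generalized inverses of multiple matrix products. *Linear Algebra Appl.* 211 (1994), 85–100.
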